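# A short proof of the correlatively sparse Lagrange multiplier expression theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu and Tang described the Karush–Kuhn–Tucker points of a correlatively sparse polynomial optimization problem by one polynomial system per block, with the multipliers replaced by correlatively sparse Lagrange multiplier expressions (CS-LMEs). We give a short proof of their theorem. One back substitution determines the auxiliary variables, and the remaining equations hold because vectors with disjoint supports and zero sum must vanish. The proof needs no chordal graphs, clique tree properties, ranks or duality. It also shows that solutions of the block systems correspond bijectively to KKT pairs, and it extends to sparsity patterns without the running intersection property. The guarantees of Qu and Tang for the CS-LME relaxation are then deduced.

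**Key words.** polynomial optimization, correlative sparsity, Lagrange multiplier expressions, KKT conditions

## 1. Introduction

Fix variables $x=(x_1,\dots,x_n)$ and sets $\mathcal I_1,\dots,\mathcal I_s$ whose union is $[n]:=\{1,\dots,n\}$. Put $x^{(i)}:=(x_k)_{k\in\mathcal I_i}$. This note concerns the problem

$$
\left\{\begin{array}{ll}
\min\limits_{x\in\mathbb R^n} & f(x):=f_1(x^{(1)})+\dots+f_s(x^{(s)})\\
\ \text{s.t.} & g^{(i)}(x^{(i)})\ge 0,\quad h^{(i)}(x^{(i)})=0,\quad i\in[s],
\end{array}\right.\tag{1.1}
$$

where $f_i\in\mathbb R[x^{(i)}]$, $g^{(i)}\in\mathbb R[x^{(i)}]^{m_i}$ and $h^{(i)}\in\mathbb R[x^{(i)}]^{\ell_i}$. The sequence $(\mathcal I_1,\dots,\mathcal I_s)$ is its *correlative sparsity pattern* (csp).

Sum-of-squares (SOS) relaxations that respect the csp were proposed in [10], and their convergence under the *running intersection property* (RIP) was established in [2, 3, 4]. For dense problems, Nie [5] strengthened SOS relaxations by adding the Karush–Kuhn–Tucker (KKT) conditions, with the multipliers written as polynomials in $x$. Qu and Tang [8] combined the two techniques by attaching auxiliary variables to the overlaps of the blocks. Their main theorem [8, Theorem 3.10] says that the resulting block systems describe exactly the KKT points of (1.1).

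The substance of that theorem is the existence of suitable values for the auxiliary variables. In [8], the blocks are identified with the maximal cliques of a chordal graph and arranged in a clique tree. Results from [1] then show that the blocks containing a given variable form a subtree. For each variable, a linear system is solved using the rank of the incidence matrix of that subtree, and the $n$ solutions are reassembled block by block.

The underlying linear statement appears earlier, for conic optimization, in Sun, Andersen and Vandenberghe [9, Section 3.1]. They describe a consistency subspace using the path property of clique trees and pass to its orthogonal complement. They also record that the incidence matrix of the tree can be made triangular, and that the blocks become disjoint when their overlaps with their parents are removed [9, Sections 2.4 and 3.1]. Treating the blocks from last to first is familiar from [2]. We claim none of these ingredients as new. Our observation is that triangularity and disjointness suffice, and that both can be read off from the numbering of the blocks. This has the following benefits.

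- The theorem of Qu and Tang is proved directly from the definitions in three short paragraphs, with no lemma and no cited result.
- The same argument shows that the auxiliary variables are unique for each KKT pair. It allows nested blocks and disconnected patterns, and it extends to patterns without the RIP.

Section 2 fixes notation. Section 3 contains the construction and the proof. Section 4 derives the consequences for SOS relaxations, and Section 5 concludes. Appendix A, needed only for Section 4, reproves the sparse Positivstellensatz.

## 2. Preliminaries

### 2.1. Notation and definitions

For $S\subseteq[n]$, let $\mathbb R^S$ be the space of vectors in $\mathbb R^n$ that vanish outside $S$. All gradients are taken with respect to the whole of $x$, so $\nabla f_i(x)\in\mathbb R^{\mathcal I_i}$. For a tuple $c$ of polynomials, $\nabla c$ is the matrix whose columns are the gradients of its entries. We write $v\perp w$ for $v^\top w=0$, and $v_{1:m}$ for the first $m$ entries of $v$. The $k$th unit vector is $e_k$.

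Define

$$
\mathcal C_i:=\mathcal I_i\cap(\mathcal I_1\cup\dots\cup\mathcal I_{i-1}),\qquad \mathcal C_1:=\emptyset .
$$

The set $\mathcal I_i\setminus\mathcal C_i$ consists of the indices that occur for the first time in block $i$. Hence

$$
\mathcal I_1\setminus\mathcal C_1,\ \dots,\ \mathcal I_s\setminus\mathcal C_s\quad\text{are pairwise disjoint.}\tag{2.1}
$$

**Definition 2.1.** The csp has the RIP if, for each $i\ge2$, there is an index $\pi(i)<i$ with $\mathcal C_i\subseteq\mathcal I_{\pi(i)}$.

Except in Remark 3.4, we assume the RIP and fix any such map $\pi$.

### 2.2. Optimality conditions and nonsingularity

Let $c^{(i)}:=(g^{(i)},h^{(i)})$, and let $\lambda=(\lambda^{(1)},\dots,\lambda^{(s)})$ with $\lambda^{(i)}\in\mathbb R^{m_i+\ell_i}$. We call $(x,\lambda)$ a *KKT pair* of (1.1), and $x$ a *KKT point*, if

$$
\nabla f(x)=\sum_{i=1}^s\nabla c^{(i)}(x)\,\lambda^{(i)},\tag{2.2}
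$$

$$
h^{(i)}(x)=0,\qquad 0\le\lambda^{(i)}_{1:m_i}\perp g^{(i)}(x)\ge0,\qquad i\in[s].\tag{2.3}
$$

Condition (2.3) implies $\operatorname{diag}(c^{(i)}(x))\,\lambda^{(i)}=0$. Throughout, we work under the blockwise nonsingularity hypothesis of [8].

**Assumption 1.** For every $i\in[s]$, there are matrices $L^{(i)},D^{(i)}$ with entries in $\mathbb R[x^{(i)}]$ satisfying

$$
L^{(i)}\,\nabla c^{(i)}+D^{(i)}\operatorname{diag}(c^{(i)})=\mathbf I_{m_i+\ell_i}.\tag{2.4}
$$

This is [8, Assumption 1] with the block product multiplied out, and with $L^{(i)}$ padded by zero columns outside $\mathcal I_i$.

## 3. Correlatively sparse LMEs and the reformulation

### 3.1. Construction of CS-LMEs

We recall the construction of [8, Section 3.3] in vector form. Introduce a variable $\nu_{i,k}$ for each $i\in[s]$ and $k\in\mathcal C_i$. Put $\nu_i:=\sum_{k\in\mathcal C_i}\nu_{i,k}e_k$, so that $\nu_i$ ranges over $\mathbb R^{\mathcal C_i}$ and $\nu_1=0$. Write $\nu:=(\nu_1,\dots,\nu_s)$, and define

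$$
F^{(i)}:=\nabla f_i-\nu_i+\sum_{j:\ \pi(j)=i}\nu_j,\qquad p^{(i)}:=L^{(i)}F^{(i)}.\tag{3.1}
$$

These are polynomial vectors in the tuple $z^{(i)}$ formed by $x^{(i)}$ and the variables $\nu_{j,k}$ with $j=i$ or $\pi(j)=i$. The vector $p^{(i)}$ is the *CS-LME* of block $i$.

In the notation of [8], the arcs of the tree are the pairs $(i,\pi(i))$. Our $\mathcal C_i$ equals their $\mathcal C_{i,\pi(i)}=\mathcal I_i\cap\mathcal I_{\pi(i)}$, and our $\nu_{i,k}$ is their $\nu_{i,\pi(i),k}$. Their algorithm takes the largest admissible $\pi(i)$.

Three properties are visible in (3.1).

- **(a)** $F^{(i)}$ takes values in $\mathbb R^{\mathcal I_i}$, because $\mathcal C_j\subseteq\mathcal I_j\cap\mathcal I_{\pi(j)}$.
- **(b)** $\sum_iF^{(i)}=\nabla f$, because each $\nu_j$ with $j\ge2$ occurs once with each sign.
- **(c)** $F^{(i)}+\nu_i$ depends only on $x$ and $\nu_{i+1},\dots,\nu_s$, because $\pi(j)<j$.

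A small case shows how they will be used.

**Example 3.1.** Take an unconstrained problem with blocks $\{1,2\},\{2,3\},\{2,4\}$, and let $\pi(2)=1$, $\pi(3)=2$. The second coordinates of the equations $F^{(3)}=0$, $F^{(2)}=0$, $F^{(1)}=0$ are

$$
\frac{\partial f_3}{\partial x_2}-\nu_{3,2}=0,\qquad
\frac{\partial f_2}{\partial x_2}-\nu_{2,2}+\nu_{3,2}=0,\qquad
\frac{\partial f_1}{\partial x_2}+\nu_{2,2}=0 .
$$

The first equation defines $\nu_{3,2}$, and the second defines $\nu_{2,2}$. Only the third restricts $x$. It belongs to the block where $x_2$ first occurs, and it now reads $\partial f/\partial x_2=0$.

### 3.2. Characterization of KKT points

**Theorem 3.2.** *Let Assumption 1 hold. Then $x\in\mathbb R^n$ is a KKT point of (1.1) if and only if there exists $\nu$ such that*

$$
\left\{\begin{array}{l}
F^{(i)}(z^{(i)})=\nabla c^{(i)}(x)\,p^{(i)}(z^{(i)}),\\[3pt]
h^{(i)}(x)=0,\qquad 0\le p^{(i)}_{1:m_i}(z^{(i)})\perp g^{(i)}(x)\ge0,
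\end{array}\right.\qquad i\in[s].\tag{3.2}
$$

*Moreover, $(x,\nu)\mapsto\big(x,p^{(1)}(z^{(1)}),\dots,p^{(s)}(z^{(s)})\big)$ is a bijection from the solutions of (3.2) onto the KKT pairs of (1.1).*

*Proof.* Let $(x,\nu)$ solve (3.2), and put $\lambda^{(i)}:=p^{(i)}(z^{(i)})$. By (b), summing the first line of (3.2) over $i$ gives (2.2). The second line is (2.3). So $(x,\lambda)$ is a KKT pair.

Conversely, fix a KKT pair $(x,\lambda)$ and consider the residuals

$$
r_i:=F^{(i)}(z^{(i)})-\nabla c^{(i)}(x)\,\lambda^{(i)} .
$$

For every $\nu$, we have $r_i\in\mathbb R^{\mathcal I_i}$ by (a), and $\sum_i r_i=0$ by (b) and (2.2). For $i=s,s-1,\dots,2$ in turn, choose $\nu_i\in\mathbb R^{\mathcal C_i}$ so that $r_i$ vanishes on $\mathcal C_i$. By (c), there is exactly one such choice, and the subsequent choices leave $r_i$ unchanged. Now every $r_i$ is supported in $\mathcal I_i\setminus\mathcal C_i$. These sets are disjoint by (2.1), so $\sum_ir_i=0$ forces $r_1=\dots=r_s=0$.

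For this $\nu$, applying (2.4) to $\lambda^{(i)}$ and using (2.3) gives

$$
\lambda^{(i)}=L^{(i)}(x)\,\nabla c^{(i)}(x)\,\lambda^{(i)}=L^{(i)}(x)\,F^{(i)}(z^{(i)})=p^{(i)}(z^{(i)}).
$$

Thus $(x,\nu)$ solves (3.2) and is mapped to $(x,\lambda)$. Any preimage of $(x,\lambda)$ has all $r_i=0$, so it is the one just constructed. $\square$

The last paragraph is Nie's elimination of multipliers [5], used as in [8]. The middle paragraph replaces the clique tree theory and the existence argument of [8, Proposition 3.7]. It does not use Assumption 1.

**Remark 3.3.** The first assertion of Theorem 3.2 is [8, Theorem 3.10]. There the quantifier on $\nu$ is implicit, and $h^{(i)}\ge0$ is printed in place of $h^{(i)}=0$. This is a misprint, since the reformulation in [8] imposes the equality. With the inequality, the problem $\min\{x:x=0\}$, with $L=1$ and $D=0$, would admit the infeasible solution $x=1$.

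**Remark 3.4.** The proof uses only (2.1) and (a)–(c) from the sparsity structure, so the RIP can be dropped. For an arbitrary csp and each $k\in\mathcal C_j$, choose $\pi(j,k)<j$ with $k\in\mathcal I_{\pi(j,k)}$. This is possible by the definition of $\mathcal C_j$. Set

$$
F^{(i)}:=\nabla f_i-\nu_i+\sum_{(j,k):\ \pi(j,k)=i}\nu_{j,k}e_k,\qquad p^{(i)}:=L^{(i)}F^{(i)},
$$

and let $z^{(i)}$ consist of $x^{(i)}$ and the auxiliary variables in $F^{(i)}$. Then (a)–(c) hold, and Theorem 3.2 follows with the same proof.

### 3.3. The CS-LME reformulation

Collect the equations and inequalities of (3.2) in the tuples

$$
\phi^{(i)}:=\big(F^{(i)}-\nabla c^{(i)}p^{(i)},\ h^{(i)},\ p^{(i)}_{1:m_i}\circ g^{(i)}\big),\qquad
\psi^{(i)}:=\big(p^{(i)}_{1:m_i},\ g^{(i)}\big),
$$

where $\circ$ is the entrywise product. The *CS-LME reformulation* of (1.1) is

$$
f_c:=\inf\big\{f(x):\ \phi^{(i)}(z^{(i)})=0,\ \psi^{(i)}(z^{(i)})\ge0,\ i\in[s]\big\}.\tag{3.3}
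$$

Let $f_{\min}$ be the optimal value of (1.1).

**Corollary 3.5** ([8, Theorem 3.12]). *If some minimizer of (1.1) is a KKT point, then $f_c=f_{\min}$.*

*Proof.* By Theorem 3.2, $f_c$ is the infimum of $f$ over the KKT points. They are all feasible for (1.1), and one of them is a minimizer. $\square$

## 4. The CS-LME based SOS relaxation

For completeness, we deduce the guarantees that [8] gives for relaxations of (3.3).

### 4.1. RIP of the reformulation

Give $\nu_{j,k}$ the index $(j,k)$, and let $\hat{\mathcal I}_i$ be the index set of $z^{(i)}$. Then (3.3) has the csp $(\hat{\mathcal I}_1,\dots,\hat{\mathcal I}_s)$.

**Lemma 4.1** ([8, Lemma 4.1]). *This csp has the RIP, with the same map $\pi$.*

*Proof.* An auxiliary index $(j,k)$ lies only in the blocks $j$ and $\pi(j)<j$. If it lies in block $i$ and in an earlier block, then $j=i$, so it lies in $\hat{\mathcal I}_{\pi(i)}$. An original index that lies in block $i$ and in an earlier block belongs to $\mathcal C_i\subseteq\hat{\mathcal I}_{\pi(i)}$. $\square$

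### 4.2. Convergence of the relaxation

Let $h,g$ be polynomial tuples in the variables indexed by $\mathcal I$. Denote by $\operatorname{IQ}_{\mathcal I}(h,g)$ the set of sums

$$
\sigma_0+\sum_j\sigma_jg_j+\sum_jq_jh_j,
$$

where the $q_j$ are polynomials and the $\sigma_j$ are sums of squares in those variables. A subscript $2d$ restricts every summand to degree at most $2d$.

The set $\operatorname{IQ}_{\mathcal I}(h,g)$ is *archimedean* if it contains a polynomial $q$ for which $\{q\ge0\}$ is compact in the space of those variables. Putinar's theorem [7] states that it then contains every polynomial in those variables that is positive on $\{h=0,\ g\ge0\}$. We need the following sparse version, which is also the tool used in [8]. A proof is in Appendix A.

**Theorem 4.2** ([2, 3, 4]). *Suppose that the RIP holds and each $\operatorname{IQ}_{\mathcal I_i}(h^{(i)},g^{(i)})$ is archimedean. If the feasible set of (1.1) is nonempty and $f$ is positive on it, then $f\in\sum_i\operatorname{IQ}_{\mathcal I_i}(h^{(i)},g^{(i)})$.*

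The sparse SOS relaxations of order $d$ for (1.1) and (3.3) have the values

$$
\rho_d:=\sup\Big\{\gamma:\ f-\gamma\in\sum_{i}\operatorname{IQ}_{\mathcal I_i}(h^{(i)},g^{(i)})_{2d}\Big\},
$$

$$
\vartheta_d:=\sup\Big\{\gamma:\ f-\gamma\in\sum_{i}\operatorname{IQ}_{\hat{\mathcal I}_i}(\phi^{(i)},\psi^{(i)})_{2d}\Big\}.
$$

Given Corollary 3.5, they are compared as in [8].

**Theorem 4.3** ([8, Theorem 4.2]). *For every $d$, we have $\rho_d\le\vartheta_d\le f_c$. If some minimizer of (1.1) is a KKT point and each $\operatorname{IQ}_{\mathcal I_i}(h^{(i)},g^{(i)})$ is archimedean, then $\vartheta_d\to f_{\min}$ as $d\to\infty$.*

*Proof.* The tuples $\phi^{(i)},\psi^{(i)}$ contain $h^{(i)},g^{(i)}$, and $\mathcal I_i\subseteq\hat{\mathcal I}_i$. Hence $\rho_d\le\vartheta_d$. Evaluating a certificate at feasible points of (3.3) gives $\vartheta_d\le f_c$.

Under the additional hypotheses, $f_c=f_{\min}$ by Corollary 3.5. For each $\gamma<f_{\min}$, Theorem 4.2 applied to $f-\gamma$ gives $\gamma\le\rho_d\le\vartheta_d\le f_{\min}$ for all large $d$. $\square$

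## 5. Conclusions and discussions

The stationarity equations of block $i$ fall into two groups. Those indexed by $\mathcal C_i$ define the auxiliary variables $\nu_i$. Those indexed by $\mathcal I_i\setminus\mathcal C_i$ then become the original stationarity equations, each occurring in exactly one block. This accounts for the CS-LME theorem without any graph theory. The RIP is needed only for the statements of Section 4.

The relaxation itself is that of [8], where numerical results can be found. We have not addressed its finite convergence. Tightness of sparse hierarchies is studied in [6].

## Appendix A. Proof of Theorem 4.2

We follow the induction of Grimm, Netzer and Schweighofer [2], handling the constraints by a standard Lipschitz penalty. The case $s=1$ is Putinar's theorem.

Let $s\ge2$ and $\tilde f:=f_1+\dots+f_{s-1}$. Let $U$ be the feasible set of the first $s-1$ blocks, in the variables indexed by $\mathcal I_1\cup\dots\cup\mathcal I_{s-1}$. Let $W$ be the feasible set of block $s$, in the variables $x^{(s)}$. Both are nonempty and compact. A bar denotes restriction to the coordinates in $\mathcal C_s$.

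If $u\in U$ and $w\in W$ satisfy $\bar u=\bar w$, they combine to a feasible point of (1.1), so $\tilde f(u)+f_s(w)>0$. Therefore the relatively open sets

$$
\{(u,w)\in U\times W:\ \tilde f(u)+f_s(w)+M\|\bar u-\bar w\|>1/M\},\qquad M=1,2,\dots,
$$

increase and cover $U\times W$. By compactness, one of them equals $U\times W$. For that $M$, the Lipschitz function

$$
a(y):=\min_{w\in W}\big(f_s(w)+M\|y-\bar w\|\big)
$$

satisfies $a(\bar w)\le f_s(w)$ on $W$ and $\tilde f(u)+a(\bar u)>1/M$ on $U$.

By the Weierstrass approximation theorem, some polynomial $q$ in the variables indexed by $\mathcal C_s$ satisfies $a-1/M<q<a$ on $\bar U\cup\bar W$. Then $f_s-q>0$ on $W$ and $\tilde f+q>0$ on $U$. Putinar's theorem applies to $f_s-q$. Since $\mathcal C_s\subseteq\mathcal I_{\pi(s)}$, we can absorb $q$ into $f_{\pi(s)}$, so the induction hypothesis applies to $\tilde f+q$. Adding the two representations gives one for $f$. $\square$
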